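# Three Heads Are Necessary and Sufficient for Optimal Conditioning of Causal Attention at Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent account of multi-head attention holds that heads assist training by lowering the condition number of the layer's parameter Jacobian. The supporting bounds depend on the number of heads $h$ and the head dimension $d$ only through $hd$. We ask how many heads a wide layer needs, and answer this for causally masked softmax attention at Gaussian initialization. For $N$ orthonormal tokens and $d\ge 2N$, the condition number is $e^{\Theta(N)}$ with one head, $\Theta(\sqrt{N\log N})$ with two, and $\Theta(\sqrt N)$ with three or more. No number of heads improves on the order $\sqrt N$. All three regimes occur at the same parameter count, and they persist however large $d$ is. They come from one law: for $h\ge2$, the cost of changing the output at position $j$ alone is proportional to $j(N/j)^{1/(h-1)}$. The exponential separation between one head and two extends to every well-conditioned input with normalized tokens.

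## 1 Introduction

Multi-head attention divides the width of a layer among several attention patterns. The usual reasons for doing so concern representation. *A Conditioning Lens on Multi-Head Attention* (Anonymous, 2026) proposes a reason that concerns optimization. It models the columns of the concatenated head outputs as independent Gaussian vectors. In the isotropic case it obtains the Jacobian condition number $1+O(\sqrt{N/(hd)})$.

In that model, adding heads and widening heads are the same operation, and Theorems 3.1 and A.3 of that paper reach the same conclusion for both. In an actual layer, the $d$ columns of a head share one attention matrix. In a language model this matrix is also triangular. This suggests a question: **if width is plentiful, how many heads does a causal layer need to be as well conditioned as it can be?**

We show that the answer is three. Our contributions are the following.

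1. We determine the order of the condition number of the full Jacobian for every fixed number of heads, including a logarithmic factor that appears only for two heads.
2. We determine the cost of changing the output at any one position. The number of heads enters its exponent.
3. We prove an exponential separation between one head and two for all well-conditioned normalized inputs, and we derive consequences for gradient descent.

## 2 Related Work

**Conditioning.** Besides Anonymous (2026), Saratchandran & Lucey (2026) bound the condition number of an attention Jacobian in terms of its weight matrices. Barboni et al. (2026) give conditions under which the tangent kernel is positive with infinitely many heads. Our concern is the sharp dependence on context length at a fixed number of heads.

**Multi-head attention.** Orthonormal inputs with Gaussian weights are the standard setting for random matrix analyses of attention. Nait Saada et al. (2025) identify a spectral gap for unmasked attention, and the same mechanism underlies our $\sqrt N$ lower bound. The closest multi-head result is that of Hayase & Karakida (2026). They compute the limiting spectral law of the unmasked output and show that it depends on how width is allocated to heads. A limiting law does not determine the smallest singular value. Li & Yao (2026) treat a causal mask with a diagonal surrogate for the scores. In that model one head already has smallest singular value at least $1/(3N)$.

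**Triangular random matrices.** Viswanath & Trefethen (1998) proved that triangular matrices with independent Gaussian entries are exponentially ill-conditioned. Their limiting squared singular value density behaves like $1/(x\log^2x)$ near zero (Dykema & Haagerup, 2004; Cheliotis, 2018). Our one-head statements are softmax counterparts of these facts.

Concatenating $h$ triangular matrices gives a staircase pattern. With independent complex Gaussian entries, this pattern realizes the Muttalib–Borodin ensemble with parameter $h-1$ (Cheliotis, 2018; Forrester & Wang, 2017), whose hard edge has scale $N^{-1/(h-1)}$ (Borodin, 1999). That scale suggested our exponent. The exact formulas do not apply to attention, whose entries are dependent, non-Gaussian, uncentered and row-normalized. Row normalization is what makes two heads the critical case.

## 3 Theoretical Analysis

### 3.1 Preliminaries and notation

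**Causal multi-head attention.** Fix an input $X\in\mathbb R^{N\times D}$ with unit rows and an inverse temperature $\beta>0$. Let $Q_i,K_i,V_i\in\mathbb R^{D\times d}$, $1\le i\le h$, have independent standard Gaussian entries. Define

$$z^i=\frac{\beta}{\sqrt d}(XQ_i)(XK_i)^\top,\qquad (S_i)_{nj}=\frac{\mathbf 1_{\{j\le n\}}\exp z^i_{nj}}{\sum_{l\le n}\exp z^i_{nl}},$$

$$\mathbf A=[S_1XV_1,\dots,S_hXV_h],\qquad \mathbf{MA}=\mathbf A\mathbf P .$$

The projection $\mathbf P\in\mathbb R^{hd\times D}$ is arbitrary subject to $\|\mathbf P\|\le L$. We assume throughout that

$$d\ge 2N,\qquad D\ge 2hN .$$

For the usual choice $D=hd$, these two conditions coincide.

**Condition number.** Let $\mathbf J$ be the differential of $\mathbf{MA}$ with respect to all the $Q_i,K_i,V_i$ and $\mathbf P$. Its $ND$ singular values are the square roots of the eigenvalues of $\mathbf J\mathbf J^*$, and $\kappa(\mathbf J)=\sigma_{\max}/\sigma_{\min}$.

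**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Fix $\delta\in(0,1)$. Positive constants $c,C$ may change from line to line and depend only on $h,\beta,L,\delta$. The relation $a\asymp b$ means $cb\le a\le Cb$. All results assume $N\ge C$.

### 3.2 Main theoretical results

**Theorem 3.1.** *Let $XX^\top=I_N$. With probability at least $1-\delta$,*

$$\begin{aligned}
\log\kappa(\mathbf J)&\asymp N &&\text{if } h=1,\\
\kappa(\mathbf J)&\asymp\sqrt{N\log N} &&\text{if } h=2,\\
\kappa(\mathbf J)&\asymp\sqrt N &&\text{if } h\ge3 .
\end{aligned}$$

*The same estimates hold for $\kappa(\mathbf A)$. Moreover, $\kappa(\mathbf J)\ge c\sqrt N$ holds with $c$ and the threshold on $N$ independent of $h$.*

For example, take $hd=D\ge6N$. The layers with one, two and three heads then have the same $4D^2$ parameters and three different orders of conditioning.

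**The cost of one position.** Suppose we change $\mathbf P$ so that output $j$ moves by a unit vector and all other outputs stay fixed. The least squared norm of such a change is $[(\mathbf A\mathbf A^\top)^{-1}]_{jj}$.

**Theorem 3.2.** *Let $XX^\top=I_N$ and $h\ge2$. For each $1\le j\le N$, with probability at least $1-\delta$,*

$$[(\mathbf A\mathbf A^\top)^{-1}]_{jj}\asymp\frac jd\left(\frac Nj\right)^{1/(h-1)} .$$

Thus every further head lowers the exponent of the cost at the start of the sequence, even after the order of $\kappa$ has stopped improving.

**Remark 3.3.** Here is the idea behind both theorems. Row $n$ of $[S_1,\dots,S_h]$ has $hn$ available coordinates, and the earlier rows occupy about $n$ dimensions. This leaves about $(h-1)n$ free directions. Row $n$ therefore removes a fraction of about $1/((h-1)n)$ from the squared distance between row $j$ and the span of the other rows. Multiplying over $n$ gives $(j/N)^{1/(h-1)}$. The remaining factor comes from the squared norm of row $j$, which is about $1/j$.

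With one head the number of free directions stays bounded, and the product is exponentially small. With three or more, the last positions are the most expensive. With two, all positions cost the same up to constants, and we show that the contributions of the $\log N$ dyadic scales add.

**General inputs.** The separation between one head and two does not require orthogonality.

**Theorem 3.4.** *Let $X$ have unit rows and satisfy $L^{-1}I\preceq XX^\top\preceq LI$. With probability at least $1-\delta$, we have $\kappa(\mathbf J)\ge e^{cN}$ if $h=1$, and $\kappa(\mathbf J)\le N^C$ if $h\ge2$.*

**Remark 3.5.** Another common convention uses tokens of norm $\sqrt D$ and weights of variance $1/D$. This leaves $\mathbf A$ unchanged and multiplies each singular value of $\mathbf J$ by a factor in $[1,\sqrt D]$.

## 4 Consequences for Optimization

Consider gradient descent on the linearized loss $\frac12|\mathbf Jv-Y|^2$, started at $v=0$ with step size $\sigma_{\max}^{-2}$. Let $Y$ be an independent standard Gaussian target. After averaging over $Y$, the fraction of the loss that remains at step $t$ is

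$$\rho(t)=\frac1{ND}\sum_i\left(1-\sigma_i^2/\sigma_{\max}^2\right)^{2t}.$$

**Corollary 4.1.** *Let $XX^\top=I_N$. For each $1\le t\le e^{cN}$, with probability at least $1-\delta$,*

$$\rho(t)\ge\frac{c}{\log(Nt)}\ \ (h=1),\qquad \rho(t)\le e^{-ct/(N\log N)}\ \ (h=2),\qquad \rho(t)\le e^{-ct/N}\ \ (h\ge3).$$

A single head thus has enough small singular values to slow the fitting of a random target.

## 5 Limitations

The results concern one causal layer and one sequence at initialization, and we report no experiments. The condition $d\ge2N$ removes width as a bottleneck, but practical heads are often narrower than the context. For longer sequences, the lower bounds on $\kappa$ still apply through any prefix that meets our assumptions. The upper bounds do not extend in this way. For general inputs we do not determine the exponent in Theorem 3.4.

## 6 Conclusion

Under a causal mask, head dimension cannot replace head count as a source of conditioning. For orthonormal tokens, the second head removes an exponential factor, the third removes a factor $\sqrt{\log N}$, and the remaining order $\sqrt N$ is unavoidable.

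## A Appendix

Each proof discards a bounded number of events of probability at most $\delta$. Rescaling $\delta$ gives the stated probabilities. We use five published results.

* **(T1)** For $n\le d$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001).
* **(T2)** Let $g,g'$ be independent copies of a centered Gaussian vector, and let $F$ be an integrable, locally Lipschitz map into a finite-dimensional normed space. For $p\ge1$, $\mathbb E\|F(g)-\mathbb EF(g)\|^p\le(\pi/2)^p\,\mathbb E\|DF(g)g'\|^p$ (Pisier, 1986). If $F$ is real and $\operatorname{Cov}g\preceq CI$, this gives $\|F-\mathbb EF\|_p\le C_p\|\,|\nabla F|\,\|_p$. Hayase & Karakida (2026) also apply this inequality to attention rows.
* **(T3)** Let $Y_1,\dots,Y_b\in\mathbb R^m$ be independent and isotropic. Suppose $\Pr(|\Pi Y_l|^2>t)\le C_0t^{-2}$ for all orthogonal projections $\Pi$ and all $t>C_0\operatorname{rank}\Pi$. Then $\mathbb E\|b^{-1}\sum_l Y_lY_l^\top-I\|\le\epsilon$ whenever $\epsilon\in(0,1)$ and $b\ge C(C_0)\epsilon^{-4}m$ (Srivastava & Vershynin, 2013).
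* **(T4)** If $M$ has independent centered entries, then $\mathbb E\|M\|\le C[\max_l(\sum_j\mathbb EM_{lj}^2)^{1/2}+\max_j(\sum_l\mathbb EM_{lj}^2)^{1/2}+(\sum_{l,j}\mathbb EM_{lj}^4)^{1/4}]$ (Latała, 2005).
* **(T5)** If a random vector has independent coordinates with densities at most $C_0$, then its orthogonal projection onto an $m$-dimensional subspace has density at most $(CC_0)^m$ (Rudelson & Vershynin, 2015).

### A.1 Reduction to the attention matrices

Put $S=[S_1,\dots,S_h]$ and let $\tau_1\le\dots\le\tau_N$ be its singular values. They are positive because $S_1$ is triangular with positive diagonal. Also $\tau_N\ge1$, because $S_1\mathbf 1=\mathbf 1$.

**Lemma A.1.** *Suppose $L^{-1}I\preceq XX^\top\preceq LI$. With probability at least $1-Ce^{-cN}$,*

$$cd\,SS^\top\preceq\mathbf A\mathbf A^\top\preceq Cd\,SS^\top,\qquad \sigma_{\max}(\mathbf J)\asymp\sqrt d\,\tau_N,\qquad\sigma_{\min}(\mathbf J)\asymp\sqrt d\,\tau_1,$$

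*and for each $k$ at least $kD/2$ singular values of $\mathbf J$ are at most $C\sqrt d\,\tau_k$.*

*Proof.* By (T1), all singular values of $XQ_i$, $XK_i$ and $XV_i$ are of order $\sqrt d$. This gives the first claim.

Let $\mathbf P_i$ be the block of $\mathbf P$ for head $i$. For $Y\in\mathbb R^{N\times D}$, the components of $\mathbf J^*Y$ are as follows.

* The $\mathbf P$ component is $\mathbf A^\top Y$, of norm $\asymp\sqrt d\,|S^\top Y|$.
* The $V_i$ component is $X^\top S_i^\top Y\mathbf P_i^\top$, of norm at most $C|S^\top Y|$.
* The $(Q_i,K_i)$ component is the image of $Y(XV_i\mathbf P_i)^\top$ under the adjoint differential of $(Q_i,K_i)\mapsto S_i$. That differential has norm at most $C$, since softmax is 1-Lipschitz.

Hence $c\sqrt d\,|S^\top Y|\le|\mathbf J^*Y|\le C\sqrt d\,(|S^\top Y|+|Y|)$.

The term $|Y|$ can be dropped if the rows of $Y$ are orthogonal to the $hN$ rows of the matrices $XV_i\mathbf P_i$. This leaves at least $D/2$ dimensions for the rows of $Y$. Take its columns in the span of the left singular vectors for $\tau_1,\dots,\tau_k$, and apply the min–max principle. ∎

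**Row notation.** Append a zero column with index $N+1$ to every $S_i$. Let $E_n\subset\mathbb R^{h(N+1)}$ consist of the vectors supported on key indices at most $n$, and let $\mathbf 1_n$ be the all-ones vector of $E_n$. Let $H_n\subset E_n$ consist of the vectors that sum to zero within each head. Let $r_n$ be $n$ times row $n$ of $S$. Then

$$r_n=\mathbf 1_n+\xi_n,\qquad \xi_n\in H_n .$$

Set $\theta=h-1$, $\nu=e^{\beta^2}-1$ and $\varepsilon_n=n^{-1/2}+(n/N)^{1/2}$.

**An interpolation inequality.** The map $H_{n+1}\to\mathbb R^n$, $x\mapsto(\langle r_l,x\rangle)_{l\le n}$, is onto. Indeed, one can solve the triangular system of the first head and use coordinate $n+1$ to make the sum zero. Its kernel $F_n$ therefore has dimension $\theta n$.

For $f\in\mathbb R^N$, let $x_n(f)$ be the minimum-norm preimage of $(f_1,\dots,f_n)$. It is linear in $f$, is orthogonal to $F_n$, and depends only on $r_1,\dots,r_n$.

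Let $B$ have rows $\xi_l$ for $n<l\le n'$, and let $f'=(f_l)_{n<l\le n'}$. On $H_{n+1}$ these rows act as the $r_l$ do. Add to $x_n(f)$ the shortest vector of $F_n$ that enforces the new equations. Pythagoras gives

$$|x_l(f)|^2\le|x_n(f)|^2+\frac{|Bx_n(f)-f'|^2}{\sigma_{\min}(B|_{F_n})^2},\qquad n<l\le n'. \tag{1}$$

Here $\sigma_{\min}(T)^2$ means $\lambda_{\min}(TT^\top)$.

### A.2 Estimates for rows and blocks

In Sections A.2–A.4 we assume $XX^\top=I$. For each head let $\Gamma=\beta^2(XK_i)(XK_i)^\top/d$, with leading $n\times n$ block $\Gamma_n$. With probability at least $1-\delta$, for all heads and all $n\le N$,

$$\Gamma_n\succeq cI,\qquad\|\Gamma_n-\beta^2I\|\le C\sqrt{n/N},\qquad\sum_{j\le n}(\Gamma_{jj}-\beta^2)^2\le Cn/N. \tag{2}$$

The first bound is (T1). The second is (T1) with $t=C\sqrt n$ and a union bound. The third is the maximal inequality for running averages, applied to the i.i.d. variables $d(\Gamma_{jj}-\beta^2)^2$, which have mean $2\beta^4$.

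We condition on keys satisfying (2). The rows of scores are then independent across positions and heads, with law $\mathcal N(0,\Gamma)$ in each head.

**Lemma A.2.** *For each fixed $p\ge2$ the following hold.*

*(a) $\|\langle\xi_n,x\rangle\|_p\le C_p|x|$ for all $x$. The nonzero entries of $r_n$ and their reciprocals have $L^p$ norms at most $C_p$.*

*(b) For $x\in H_n$,*
$$\frac{\nu|x|^2}{1+C\varepsilon_n}\le\operatorname{Var}\langle\xi_n,x\rangle\le\mathbb E\langle\xi_n,x\rangle^2\le(1+C\varepsilon_n)\nu|x|^2 .$$
*The last inequality holds for all $x$.*

*(c) For an orthogonal projection $\Pi$ of rank $m$, $\big\||\Pi\xi_n|^2-\mathbb E|\Pi\xi_n|^2\big\|_p\le C_p\sqrt m$.*

*Proof.* **Step 1: Unnormalized weights.** In one head put $w_j=\exp(z_{nj}-\beta^2/2)$ for $j\le n$, and $\mu=\mathbb Ew$. By (2), $|\mu-\mathbf 1|\le C\sqrt{n/N}$. With $\circ$ denoting entrywise products and powers,

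$$\operatorname{Cov}w=\operatorname{diag}(\mu)\Big(\sum_{q\ge1}\Gamma_n^{\circ q}/q!\Big)\operatorname{diag}(\mu).$$

Let $\gamma_\pm$ be the extreme eigenvalues of $\Gamma_n$. By the Schur product theorem, the spectrum of $\Gamma_n^{\circ q}$ lies in $[\gamma_-^q,\gamma_+^q]$. The spectrum of $\operatorname{Cov}w$ therefore lies between the two values $e^{\gamma_\pm-\beta^2}(e^{\gamma_\pm}-1)$. By (2), both are within a factor $1+C\sqrt{n/N}$ of $\nu$.

**Step 2: Normalization.** By (T2), $\|\langle w-\mu,x\rangle\|_p\le C_p|x|$. So the average $\bar w$ of the $w_j$ satisfies

$$\|\bar w-1\|_p\le C_pn^{-1/2}. \tag{3}$$

Also $1/\bar w\le n^{-1}\sum_j1/w_j$ has bounded moments. This head's part of $r_n$ is $w/\bar w$, which proves the claim about entries.

For $x\in H_n$ we have $\langle\xi_n,x\rangle=\sum_i\langle w^i,x^i\rangle/\bar w^i$. By Hölder's inequality, this is within $C_pn^{-1/2}|x|$ in $L^p$ of

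$$\sum_i\langle w^i,x^i\rangle=\sum_i\langle w^i-\mu^i,x^i\rangle+\sum_i\langle\mu^i-\mathbf 1,x^i\rangle .$$

This proves (a) and the upper bound in (b) on $H_n$. They extend to all $x$ because $\xi_n\in H_n$. It also proves the lower bound in (b) for $n\ge C$.

For bounded $n$, the softmax has full support in the simplex, so the variance is positive for unit $x\in H_n$. It is continuous in $x$ and the matrices $\Gamma_n$, and compactness gives a uniform bound.

**Step 3: Quadratic forms.** Let $r$ and $v$ be one head's parts of $r_n$ and $\Pi\xi_n$. The gradient of $|\Pi\xi_n|^2$ in that head's scores is $2(\operatorname{diag}r-rr^\top/n)v$. Its norm is at most $2|r\circ v|+2|r|^2|v|/n$.

By (a), $\|\langle\Pi\xi_n,e\rangle\|_p\le C_p|\Pi e|$ for each coordinate vector $e$, and $\sum_e|\Pi e|^2=m$. The inequalities of Hölder and Minkowski therefore bound the gradient by $C_p\sqrt m$ in $L^p$. Now apply (T2). ∎

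**Lemma A.3.** *Let $1\le b\le n$, and let the rows of $B$ be at most $b$ of the $\xi_l$ with $n<l\le2n$. Let $F$ be a fixed subspace of dimension $m$, and put $T=B|_F$.*

*(a) $\mathbb E\|T\|^2\le\nu(1+C\varepsilon_n)(b+Cb^{3/4}m^{1/4}+Cm)$.*

*(b) If $F\subset H_{n+1}$ and $m\ge n$, then $\mathbb E\sigma_{\min}(T)\ge\sqrt{\nu m/(1+C\varepsilon_n)}-C\sqrt b$.*

*(c) With probability at least $1-Cn^{-4}$, both $\|T\|$ and $\sigma_{\min}(T)$ are within $n^{1/8}$ of their means.*

*Proof.* (a) Multiply the rows of $T$ by independent random signs. By Lemma A.2(b), we may add independent centered Gaussian vectors so that each row has covariance $\nu(1+C\varepsilon_n)I_F$. By Jensen's inequality, this does not decrease $\mathbb E\|T\|^2$.

For a projection of rank $k$, the squared projection of either summand has mean at most $Ck$ and fourth central moment at most $Ck^2$. Its tail at $t>Ck$ is thus at most $Ck^2/t^4\le C/t^2$. So (T3) applies with $\epsilon=(Cm/b)^{1/4}$ when $b>Cm$. Otherwise, append Gaussian rows until their number is a large constant times $m$.

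(b) The diagonal entries of $TT^\top$ have means at least $a=\nu m/(1+C\varepsilon_n)$ and variances at most $Cn$. Their largest deviation from the mean has expectation at most $C\sqrt{bn}$.

For the off-diagonal part we use the standard decoupling identity. That part equals four times the average, over subsets $I$ of rows, of the block $T_IT_{I^c}^\top$ padded with zeros. Condition on $T_{I^c}$ and apply (a) to its row space, which has dimension at most $b$. This gives

$$\mathbb E\|T_IT_{I^c}^\top\|\le C\sqrt b\;\mathbb E\|T_{I^c}\|\le C\sqrt{bn}.$$

Hence $\sigma_{\min}(T)^2\ge a-\Delta$, where $\Delta\ge0$ and $\mathbb E\Delta\le C\sqrt{bn}$. It follows that $\sigma_{\min}(T)\ge\sqrt a-\Delta/\sqrt a$, and we take expectations.

(c) Singular values are 1-Lipschitz in the Frobenius norm, and $0\preceq\operatorname{diag}r-rr^\top/l\preceq\operatorname{diag}r$ for each head's part $r$ of $r_l$. The gradient in the scores is therefore bounded by the largest entry of the $r_l$ involved. The 48th moment of that entry is at most $Cn^2$. Apply (T2) with $p=48$ and Markov's inequality. ∎

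### A.3 Matching bounds on the cost of interpolation

For a small constant $\alpha$ and a large constant $j_1$, put $j_{s+1}=j_s+\lfloor\alpha j_s\rfloor$ for $s\ge1$, and put $j_0=1$. Partition $\{1,\dots,N\}$ into $I_0=[1,j_1]$ and the intervals $I_s=(j_s,j_{s+1}]$, truncated at $N$.

**Proposition A.4.** *Let $h\ge2$. With probability at least $1-\delta$, for all $s$, all $f$ supported on $I_s$, and all $j_s\le n\le N$,*

$$|x_n(f)|^2\le Cj_s^{-1}(n/j_s)^{1/\theta}|f|^2 .$$

*Proof.* **Step 1: Blocks.** Fix $s\ge1$ and write $j=j_s$. Define

$$n_0=j,\qquad b_t=\lfloor\alpha\sqrt{jn_t}\rfloor,\qquad n_{t+1}=\min(N,n_t+b_t).$$

The first block $(n_0,n_1]$ is $I_s$. Put $\eta_n=(j/n)^{1/8}+(n/N)^{1/2}$.

At step $t$, condition on the first $n=n_t$ rows, and let $B$ be the next block. Apply Lemma A.3 to $F_n$ and to $M=\{x_n(f):\operatorname{supp}f\subset I_s\}$, which has dimension at most $j$.

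Choose $\alpha$ small and $j_1$ large, so that $C\sqrt{b_t}+n^{1/8}$ is at most half the main term in Lemma A.3(b). Since $b_t\asymp\sqrt{jn}$, each of the relative errors $\sqrt{b_t/n}$, $(j/b_t)^{1/4}$, $j/b_t$, $n^{1/8}/\sqrt{b_t}$ and $\varepsilon_n$ is at most $C\eta_n$. So outside an event of probability $Cn^{-4}$,

$$\sigma_{\min}(B|_{F_n})^2\ge\frac{\nu\theta n}{1+C\eta_n},\qquad\|B|_M\|^2\le\nu b_t(1+C\eta_n).$$

The total failure probability over all $s$ and $t$ is at most $C\sum_{j\ge j_1}\sum_{n\ge j}n^{-4}$. This is below $\delta$ for large $j_1$.

**Step 2: Multiplying the estimates.** Since $x_j(f)=0$, inequality (1) bounds the squared norm by $C|f|^2/j$ on the first block. Each later block multiplies this bound by at most

$$1+\frac{b_t}{\theta n_t}(1+C\eta_{n_t}).$$

Each dyadic range of $n_t$ contributes at most a constant to $\sum_t b_t/n_t$. Hence $\sum_t(b_t/n_t)\eta_{n_t}\le C$. Using $u\le\log(1+u)+u^2$ and $b_t/n_t\le\eta_{n_t}$, we also get $\sum_{n_t<n}b_t/n_t\le\log(n/j)+C$. The product up to time $n$ is therefore at most $C(n/j)^{1/\theta}$.

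**Step 3: The initial interval.** By Lemma A.2(a) and triangular substitution, with probability at least $1-\delta$ we have $|x_n(f)|\le C|f|$ for all $f$ and all $n\le j_1$. Starting from this bound, repeat Steps 1 and 2 with $j=j_1$ and $f$ supported on $I_0$. ∎

**Proposition A.5.** *Fix $I\subset\{1,\dots,j\}$ with $|I|=k$, and let $U_n=\operatorname{span}\{r_l:l\le n,\ l\notin I\}$. With probability at least $1-\delta$,*

$$\sum_{l\in I}\operatorname{dist}(r_l,U_N)^2\le Ckj\cdot\begin{cases}(j/N)^{1/\theta}&\text{if } h\ge2,\ k=1,\\ e^{-cN/k}&\text{if } h=1,\ j\le N/2.\end{cases}$$

*Proof.* **Step 1: Adding one row.** Fix $l\in I$. For $n\ge j$, let $u_n\neq0$ be the component of $r_l$ orthogonal to $U_n$. For $n>j$, let $\Pi$ project onto the orthogonal complement of $U_{n-1}$ in $E_n$. Its rank is $m_n=\theta n+k+1$. Put

$$u=u_{n-1}/|u_{n-1}|,\qquad \psi=\langle u,r_n\rangle,\qquad Z=|\Pi r_n|^2,\qquad a_n=|\Pi\mathbf 1_n|^2 .$$

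Then $|u_n|^2=|u_{n-1}|^2(1-\psi^2/Z)$. In this step, moments are conditional on the earlier rows.

Each row has the same sum in every head, and so does $u$. Thus $u=u'+t\mathbf 1_n$ with $u'\in H_n$, and $\psi=thn+\langle u',\xi_n\rangle$. Lemma A.2 gives

$$\nu|u'|^2\le(1+C\varepsilon_n)\mathbb E\psi^2,\qquad|t|hn\le|\mathbb E\psi|+C|u'|\le C\|\psi\|_2 .$$

Since $|u'|^2+t^2hn=1$, we obtain $\mathbb E\psi^2\ge\nu/(1+C\varepsilon_n)$. We also obtain $\|\psi\|_4\le C\|\psi\|_2$.

Expanding $Z=a_n+2\langle\Pi\mathbf 1_n,\xi_n\rangle+|\Pi\xi_n|^2$ gives

$$\mathbb EZ\le\nu(1+C\varepsilon_n)m_n+a_n+C\sqrt{a_n},\qquad\operatorname{Var}Z\le C(a_n+m_n).$$

By Cauchy–Schwarz, $\mathbb E[\psi^2Z]\le\mathbb E\psi^2\,(\mathbb EZ+C\sqrt{\operatorname{Var}Z})$ and $(\mathbb E\psi^2)^2\le\mathbb E[\psi^2/Z]\,\mathbb E[\psi^2Z]$. Therefore

$$\mathbb E[\psi^2/Z]\ge\pi_n:=\frac1{(1+C\varepsilon_n)(m_n+C\sqrt{m_n}+Ca_n)} .$$

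**Step 2: A supermartingale.** The number $\pi_n$ is determined by the earlier rows and does not depend on $l$. So $|u_n|^2\exp(\sum_{j<q\le n}\pi_q)$ is a supermartingale, with initial mean at most $\mathbb E|r_l|^2\le Cj$. Sum over $l\in I$ and apply Markov's inequality. With probability at least $1-\delta$,

$$\sum_{l\in I}\operatorname{dist}(r_l,U_N)^2\le Ckj\exp\Big(-\sum_{j<n\le N}\pi_n\Big). \tag{4}$$

**Step 3: The mean direction.** Since $a_n=\operatorname{dist}(\mathbf 1_n,U_{n-1})^2$,

$$a_{n+1}=a_n+h-\langle\Pi\mathbf 1_n,r_n\rangle^2/Z .$$

Given the earlier rows, $\mathbb E\langle\Pi\mathbf 1_n,r_n\rangle\ge a_n-C\sqrt{a_n}$ and $\mathbb EZ\le C(a_n+m_n)$. By Cauchy–Schwarz, the conditional mean of $a_{n+1}-a_n$ is at most $C-ca_n^2/(a_n+m_n)$. As $a_{j+1}\le h(j+1)$ and all $a_n$ are nonnegative, summing gives

$$\sum_{j<n\le n'}\mathbb E\frac{a_n^2}{a_n+m_n}\le Cn'\qquad(j<n'\le N). \tag{5}$$

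**Step 4: The two cases.** Let $h\ge2$ and $k=1$. Then $a_n+m_n\le Cn$, so (5) and Cauchy–Schwarz give $\sum_{j<n\le n'}\mathbb Ea_n\le C(n')^{3/2}$. Summing over dyadic ranges gives $\mathbb E\sum_n a_n/n^2\le C$. Moreover,

$$\pi_n\ge\frac{1-C\varepsilon_n-Ca_n/n}{\theta n},\qquad\sum_{n\le N}\frac{\varepsilon_n}n\le C .$$

Thus $\sum_n\pi_n\ge\theta^{-1}\log(N/j)-C$ with probability at least $1-\delta$.

Let $h=1$. Then $m_n=k+1$. Since $a_n\le m_n+2a_n^2/(a_n+m_n)$, (5) gives $\mathbb E\sum_n1/\pi_n\le CNk$. Markov's inequality and Cauchy–Schwarz give $\sum_n\pi_n\ge cN/k$ with probability at least $1-\delta$.

In both cases (4) completes the proof. ∎

### A.4 Proofs for orthonormal tokens

*Proof of Theorem 3.2.* By Lemma A.1, it suffices to estimate

$$[(SS^\top)^{-1}]_{jj}=\min\{|x|^2:Sx=e_j\}=\frac{j^2}{\operatorname{dist}(r_j,\operatorname{span}_{l\ne j}r_l)^2}.$$

Proposition A.4 with $f=je_j$ bounds this above by $Cj(N/j)^{1/\theta}$. Proposition A.5 with $I=\{j\}$ gives the matching lower bound. ∎

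*Proof of Theorem 3.1.* By Lemma A.1, both condition numbers are of order $\tau_N/\tau_1$.

**Step 1: The largest singular value.** By Hardy's inequality, the matrix with rows $\mathbf 1_n/n$ has norm at most $2\sqrt h$. Split the matrix with rows $\xi_n/n$ into dyadic blocks. By Lemma A.3(a), its expected squared norm is at most $C\sum_{q\ge0}2^{-q}$. Thus $\tau_N\asymp1$ with probability at least $1-\delta$.

**Step 2: Upper bounds for $h\ge2$.** Given $f$, the vector $x=x_N((nf_n)_n)$ solves $Sx=f$. Decompose $f$ over the intervals $I_s$. Proposition A.4 and Cauchy–Schwarz give

$$\tau_1^{-2}\le C\sum_sj_s(N/j_s)^{1/\theta}.$$

The $j_s$ grow geometrically. The sum is therefore $O(N\log N)$ for $\theta=1$ and $O(N)$ for $\theta\ge2$.

**Step 3: The logarithm is necessary for $h=2$.** Proposition A.5 with $j=1$ gives a vector $v=\sum_ny_nr_n$ with $y_1=1$ and $|v|^2\le C/N$. Since $v=S^\top(ny_n)_n$, it suffices to prove

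$$\sum_nn^2y_n^2\ge c\log N. \tag{6}$$

Put $x_k=x_k(e_1)$. Proposition A.4 gives $|x_k|^2\le Ck$. Let $\mathcal K$ be the set of powers of two up to $cN$, with $c$ so small that $|v||x_k|\le\frac12$ for $k\in\mathcal K$. We have

$$\langle v,x_k\rangle=1+\sum_{n>k}y_n\langle\xi_n,x_k\rangle ,$$

so the last sum has absolute value at least $\frac12$. Define

$$\zeta_k=\sqrt k\sum_{n>k}n^{-3/2}\,\langle\xi_n,x_k\rangle^2/|x_k|^2 .$$

The vector $x_k$ depends only on the first $k$ rows, so $\mathbb E\zeta_k\le C$. Cauchy–Schwarz gives

$$\frac c{\zeta_k}\le\sqrt k\sum_{n>k}n^{3/2}y_n^2\qquad(k\in\mathcal K).$$

Sum this over $\mathcal K$. The right side is at most $C\sum_nn^2y_n^2$. The left side is at least $c|\mathcal K|^2/\sum_{k\in\mathcal K}\zeta_k$, which by Markov's inequality is at least $c\log N$ with probability at least $1-\delta$. This proves (6).

**Step 4: One head.** For $k\le N/2$, apply Proposition A.5 with $j=k$ and $I=\{1,\dots,k\}$. Projecting the first $k$ rows of $S$ onto $U_N$ produces a matrix of rank $N-k$. Hence

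$$\tau_k^2\le Ck^2e^{-cN/k}. \tag{7}$$

In particular, $\tau_1\le e^{-cN}$. For the reverse bound, start from $x_0(f)=0$ and use

$$x_n(f)=x_{n-1}(f)+\frac{f_n-\langle\xi_n,x_{n-1}(f)\rangle}{(r_n)_n}\,(e_n-e_{n+1}).$$

For a fixed unit vector $f$, Lemma A.2(a) gives $\mathbb E(1+|x_n(f)|)\le C\,\mathbb E(1+|x_{n-1}(f)|)$. Apply this to the $N$ coordinate vectors. Markov's inequality gives $\tau_1^{-1}\le e^{CN}$.

**Step 5: A lower bound uniform in $h$.** In this step we do not condition on the keys, and constants do not depend on $h$.

Given a head's last query $q$, its last row of scores is i.i.d. Gaussian with variance $\beta^2|q|^2/d$. Let $\bar z$ be the average of that row. Jensen's inequality gives $(S_i)_{Nj}\le N^{-1}e^{z_{Nj}-\bar z}$. Therefore

$$\mathbb E|S^\top e_N|^2\le\frac hN\,\mathbb Ee^{2\beta^2|q|^2/d}\le\frac{Ch}N .$$

Take $Y=e_Nu^\top$, where the unit vector $u$ is orthogonal to all rows of the $XV_i\mathbf P_i$. The formulas in Lemma A.1 give $\sigma_{\min}(\mathbf J)^2\le|\mathbf A^\top e_N|^2+L^2|S^\top e_N|^2$. The right side has mean at most $Chd/N$.

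The entries of $S_i^\top\mathbf 1$ sum to $N$, so $|S_i^\top\mathbf 1|^2\ge N$. Hence $\sigma_{\max}(\mathbf J)^2\ge|\mathbf A^\top\mathbf 1|^2/N$ stochastically dominates a $\chi^2_{hd}$ variable. Together these give $\kappa(\mathbf J)\ge c\sqrt N$ with probability at least $1-\delta$. ∎

*Proof of Corollary 4.1.* For $h\ge2$, use $\rho(t)\le e^{-2t/\kappa(\mathbf J)^2}$. For $h=1$, take $k=\lfloor c'N/\log(Nt)\rfloor$ with $c'$ small. Then $1\le k\le N/2$ in the stated range of $t$. By (7) and Lemma A.1, at least $kD/2$ singular values satisfy $\sigma_i^2/\sigma_{\max}^2\le1/(2t)$. Each contributes at least $1/4$ to the sum defining $\rho$. Thus $\rho(t)\ge k/(8N)$. ∎

### A.5 Proof for general inputs

*Proof of Theorem 3.4.* Since $1\le\tau_N\le\sqrt{hN}$, Lemma A.1 reduces the theorem to bounds on $\tau_1$.

**Step 1: Extracting independent noise.** By (T1) and Markov's inequality, we may condition on keys for which every head satisfies $cI\preceq\Gamma\preceq CI$ and $\sum_{j\le N}(\Gamma_{jj}-\beta^2)^2\le C$.

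The scores of a head are then centered Gaussian with covariance $XX^\top\otimes\Gamma$. For a constant $\gamma>0$, we can therefore represent the whole array of scores as

$$z=z^0+\gamma g .$$

Here $g$ has i.i.d. standard Gaussian entries, and $z^0$ is an independent centered Gaussian array with covariance at most $CI$. Put $\omega=e^{z^0-\beta^2/2}$ and $w=\omega\circ e^{\gamma g}$, with entrywise exponentials.

Each row of scores in a head still has law $\mathcal N(0,\Gamma)$. So $|\mu-\mathbf 1|\le C$, and both (3) and the bounds on entries in Lemma A.2(a) remain valid.

**Step 2: One head.** Let $x=S_1^{-1}e_1$. Then $x_1=1$ and $x_n=-w_{nn}^{-1}\sum_{j<n}w_{nj}x_j$. Condition on $z^0$ and the earlier rows of $g$. By (T5), this sum has density at most $C(\sum_{j<n}\omega_{nj}^2x_j^2)^{-1/2}$. So the conditional mean of $|x_n|^{-1/2}$ is at most

$$C\omega_{nn}^{1/2}\Big(\sum_{j<n}\omega_{nj}^2x_j^2\Big)^{-1/4}.$$

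Put $\lambda_n=\log\mathbb E[\,|x_n|^{-1/2}\mid z^0]$. For any set $I$ of $\ell$ indices below $n$, the arithmetic–geometric mean inequality and Hölder's inequality give

$$\lambda_n\le\log(C\ell^{-1/4})+\frac1\ell\sum_{j\in I}\Big(\lambda_j+\frac{z^0_{nn}-z^0_{nj}}2\Big).$$

Fix $\ell$ so that the logarithm is at most $-1$. Divide $2,3,\dots,N$ into consecutive blocks of length $\ell$, discarding any remainder. For each block let $I$ be the preceding block. For the first block use $I=\{1\}$, where $\lambda_1=0$.

Average the inequality over each block and iterate. The average of $\lambda_n$ over the last block is at most $C-N/\ell$, plus a centered Gaussian variable of variance at most $CN$. So with probability at least $1-e^{-cN}$, some $n$ has $\lambda_n\le-cN$. Markov's inequality, conditional on $z^0$, gives $\tau_1^{-1}\ge|x_n|\ge e^{cN}$ with probability at least $1-e^{-cN}$.

**Step 3: The norm of a block.** Now let $h\ge2$. Let $B$ have rows $\xi_l$ for $n<l\le\min(N,n+\lfloor n/8\rfloor)$. Let $W$ be the submatrix of $w$ with these rows and with key indices at most $n+1$ in all heads.

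By (T2), $\mathbb E\|W-\mathbb EW\|\le\frac\pi2\mathbb E\|W\circ z'\|$, where $z'$ is an independent copy of the scores. Since $\operatorname{Cov}z'\preceq CI$, adding an independent Gaussian array and using Jensen's inequality replaces $z'$ by an i.i.d. Gaussian array at constant cost.

Apply (T4) conditionally on $W$. By (T2), every row sum and column sum of the $W_{lj}^2$ has mean and variance at most $Cn$. The maximum of these sums therefore has mean at most $Cn$. Also $\mathbb E\sum W_{lj}^4\le Cn^2$. Thus $\mathbb E\|W-\mathbb EW\|\le C\sqrt n$.

The gradient of $\|W-\mathbb EW\|$ in the scores is bounded by $\max W_{lj}$. So (T2) with $p=8$ shows that this norm exceeds its mean by $\sqrt n$ with probability at most $Cn^{-2}$. On $H_{n+1}$, the matrix $\mathbb EW$ has norm at most $C\sqrt n$, because $|\mu-\mathbf 1|\le C$.

On the same space, $B$ is obtained from $W$ by dividing each head's part of each row by its $\bar w$. By (3), with probability at least $1-C/n$ all these divisors are within $n^{-1/4}$ of 1. Hence, with probability at least $1-C/n$,

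$$\|W|_{H_{n+1}}\|\le C_1\sqrt n,\qquad\|(B-W)|_{H_{n+1}}\|\le Cn^{1/4}. \tag{8}$$

**Step 4: The smallest singular value of a block.** With probability at least $1-C/n$, every row of $z^0$ in this submatrix has squared norm at most $Cn$. For a suitable $c_0>0$, each row then has at most $n/8$ entries with $\omega_{lj}<c_0$. Condition on such a $z^0$ and on the first $n$ rows of $g$. This fixes $F_n$.

Fix a unit vector $y$. Call column $j$ good if $\sum_{l:\,\omega_{lj}\ge c_0}y_l^2\ge\frac12$. At most $n/4$ columns fail to be good. The good coordinates of $W^\top y$ are independent, and by (T5) their densities are at most $C$.

Since $\dim F_n\ge n$, there is a subspace of $F_n$ of dimension $\lceil3n/4\rceil$ supported on good columns. Apply (T5) to this subspace and use the volume of a Euclidean ball. For small $t$,

$$\Pr\big(|\Pi_{F_n}W^\top y|\le2t\sqrt n\big)\le(Ct)^{3n/4}.$$

The unit sphere has a $(t/C_1)$-net with at most $(3C_1/t)^{n/8}$ points. For a small constant $t$, a union bound and (8) give $\sigma_{\min}(W|_{F_n})\ge t\sqrt n$ outside a further event of probability $e^{-n}$. For large $n$, (8) then gives

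$$\sigma_{\min}(B|_{F_n})\ge c\sqrt n,\qquad\|B|_{H_{n+1}}\|\le C\sqrt n .$$

**Step 5: Iteration.** Use consecutive blocks of this form, starting from a large constant $n_0$. Their failure probabilities sum to at most $C/n_0\le\delta$. As in Proposition A.4, $|x_{n_0}(f)|\le C|f|$ for all $f$ with probability at least $1-\delta$.

By (1), each block $(n,n']$ satisfies $|x_{n'}(f)|\le C(|x_n(f)|+|f|)$. There are $O(\log N)$ blocks, so $|x_N(f)|\le N^C|f|$ for all $f$. Hence $\tau_1^{-1}\le N^{C+1}$. ∎
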